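\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\begin{center}
\textbf{\large A maxiset-optimal test for signal detection under geometric distortion}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}

The maxiset of a statistical procedure is the set of all signals on which it attains a prescribed rate (Kerkyacharian and Picard, 2002). Autin, Clausel, Freyermuth and Marteau (2018) carried this notion over to signal detection in the inverse problem $Y=Af+\eps\xi$. They observed that the maxiset of a test becomes informative once detection is required to survive a preprocessing of the signal, which for them is the removal of its first coefficients (decimation). They computed such robust maxisets for two $\chi^2$ tests, an inverse test that undoes $A$ and a direct test that ignores it, and argued in favour of the second. With a related definition, Ermakov (2017) found the maxisets of several classical quadratic tests.

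These works study procedures chosen in advance. Behind them lies a larger question. Is there a test whose robust maxiset contains that of \emph{every} other test, and can this test ignore the operator? Decimation alone is too weak a requirement for this. In dimension $N$, every test misses some signal of norm $c\eps N^{1/4}$, whereas a bank of filters matched to that signal and to its decimations only needs a norm $C\eps\sqrt{\log N}$.

We show that the answer becomes positive, up to logarithmic factors, when detection has to survive a small geometric distortion of the recording, such as a timing error or a lens distortion. The model is
\begin{equation}\label{model}
Y=T_\phi Af+\eps\xi,\qquad T_\phi g=(g\circ\phi)\det\nabla\phi .
\end{equation}
Here $\xi$ is a Gaussian white noise on the torus $\T$, and $\phi$ is an unknown diffeomorphism within $C^1$ distance $\delta$ of the identity. The constant $\delta>0$ may be as small as one wishes. We obtain the following results.
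\begin{itemize}
\item For $d\le3$, the detection threshold of \emph{every individual signal} is, up to logarithms, one explicit norm of $Af$. This gives the minimax separation rate for an arbitrary class and an arbitrary operator.
\item In every dimension, one direct test has the largest robust maxiset among all tests, for all operators and all rates at once. It loses a factor $\delta^{-d/4}$ and logarithms in the noise level, even against a competitor who knows $A$ and $f$. The exponent $d/4$ is optimal. No such test exists if the distortions are bounded in $C^\gamma$ for some $\gamma>1$.
\item When the distortion acts before the operator, and the operator smooths by at most one derivative, as in tomography, an inverse test is optimal and no direct test is.
\end{itemize}
The only assumption on the signal in (\ref{model}) is a bound on $\|Af\|_p$ for some $p>2$, and it enters through its logarithm.

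Detection rates are usually obtained class by class; see Ingster and Suslina (2003), Baraud (2002) and, for inverse problems, Laurent, Loubes and Marteau (2011) and Ingster, Sapatinas and Suslina (2012). Recent general results impose convexity, symmetry or regularity conditions on the alternative (Jia and Polyanskiy, 2025; Abdalla, Paouris and Vershynin, 2026). Kock and Preinerstorfer (2021) construct a test that dominates the family of tests based on $p$-norms. The closest lower bounds are those of Arias-Castro, Cand\`es, Helgason and Zeitouni (2008) for a path with elevated mean, and of Arias-Castro, Cand\`es and Durand (2011) for deformed balls and for bands around curves. The latter authors note that they cannot extend their argument from curves to surfaces. Our lower bound applies to any signal, whatever its shape and its oscillations.

Several of our tools are borrowed. The test aggregates $\chi^2$ statistics as in Spokoiny (1996) and Baraud, Huet and Laurent (2003), and is close to the excess power statistic of Anderson, Brady, Creighton and Flanagan (2001). Distortions are measured as in Mallat (2012), who studies the stability of averaged wavelet moduli. The lower bound uses Ingster's second moment method. Its prior adds independent displacements at all dyadic scales, an idea that comes from the unpredictable paths of Benjamini, Pemantle and Peres (1998) and H\"aggstr\"om and Mossel (1998). The main new ingredient is Proposition~\ref{hide}, which bounds the exponential moment of the overlap of two independently distorted copies of an arbitrary function.

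Section~\ref{s2} presents the model, the test and the maxisets. Section~\ref{s3} states the main results (Theorems~\ref{thr}, \ref{opt} and \ref{fil}). Section~\ref{s4} treats distortions of the object and compares the direct and inverse approaches. A short conclusion is given in Section~\ref{s5}, and the proofs are gathered in Section~\ref{s6}.

\section{Signal detection under distortion}\label{s2}

\subsection{The model}

We fix $\alpha,\beta\in(0,1/2)$ and $p\in(2,4]$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,p,\alpha,\beta$ and on the wavelet basis chosen below. Functions on $\T=\R^d/\Z^d$ are identified with periodic functions, and $\|\cdot\|$ denotes the $L^2$ norm or another Hilbert norm. We give $\R^d$ the maximum norm $|\cdot|$, and matrices the associated operator norm. Cubes are parallel to the axes, $|Q|$ is the volume of $Q$, and $sQ$ is its concentric dilate. A cube of $\T$ with side at least $1$ is the whole torus.

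Let $\mathbb P_{g,\eps}$ be the law of $Y=g+\eps\xi$. Tests may be randomized. At noise level $\eps$, a test $\Delta$ has level $\alpha$ if $\mathbb P_{0,\eps}(\Delta=1)\le\alpha$, and it \emph{detects} $g$ if $\mathbb P_{g,\eps}(\Delta=0)\le\beta$.

For $0<\delta\le1/2$, let $\Phi_\delta$ be the set of maps $\phi(x)=x+\tau(x)$, where $\tau$ is a smooth periodic vector field with $|\tau|\le\delta$ and $|\nabla\tau|\le\delta$ everywhere. Such a map is a diffeomorphism, and both $\phi$ and $\phi^{-1}$ are $2$-Lipschitz. The operators in (\ref{model}) preserve mass, and satisfy
\begin{equation}\label{basic}
\langle T_\phi g,h\rangle=\langle g,h\circ\phi^{-1}\rangle,\qquad T_\phi T_{\phi_0}=T_{\phi_0\circ\phi},\qquad \|T_\phi g\|_q\le C\|g\|_q\quad(1\le q\le\infty).
\end{equation}

\begin{definition}
A function $g$ is \emph{$\delta$-detectable at noise level $\eps$} if some level-$\alpha$ test detects $T_\phi g$ for all $\phi\in\Phi_\delta$. The test may depend on $g$, $\delta$ and $\eps$.
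\end{definition}

\subsection{The localized direct test}

A \emph{block} is a finite orthonormal system of $L^2(\T)$ of one of the two following kinds. Each block $B$ has a cardinality $N_B$ and a depth $\nu_B\ge1$.

\emph{Wavelet blocks.} Let $(\psi_\lambda)$ be a periodized tensor-product Daubechies basis of class $C^2$, with at least $d+1$ vanishing moments (Meyer, 1992). Each index $\lambda$ has a level $|\lambda|=j\ge0$ and a dyadic cube $I_\lambda$ of side $2^{-j}$. The constant function is counted at level $0$. For a dyadic cube $Q$ of side at least $2^{-j}$, set
\[
B(j,Q)=\{\psi_\lambda:\ |\lambda|=j,\ I_\lambda\subset Q\}.
\]
This block has depth $j+1$, and $2^{jd}|Q|\le N_B\le2^d2^{jd}|Q|$.

\emph{Fourier blocks.} A window $W$ is a cube of side $2^{-j}$, $j\ge1$, with corners in $2^{-j-1}\Z^d$. For a half-open dyadic cube $\omega\subset\R^d$ of side at least $2^j$, set
\[
B(W,\omega)=\big\{2^{jd/2}\,(\cos+\sin)(2\pi z\cdot x)\,\mathbf 1_W(x):\ z\in\omega\cap2^j\Z^d\big\}.
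\]
The depth of this block is the least integer $\nu$ such that $\omega\subset[-2^\nu,2^\nu)^d$.

List all blocks as $B_1,B_2,\dots$ by non-decreasing depth, and put $x_{B_i}=\log(2i^2/\alpha)$. The \emph{localized direct test} is
\begin{equation}\label{test}
\Delta^{LD}_\eps=\mathbf 1\Big\{\exists B:\ \sum_{h\in B}\big(\langle Y,h\rangle^2-\eps^2\big)>2\eps^2\big(\sqrt{N_Bx_B}+x_B\big)\Big\}.
\end{equation}
It computes the direct statistic of Autin et al.\ (2018) on every block. It has level $\alpha$ (Lemma~\ref{power}), and it uses neither $A$, nor $\delta$, nor any smoothness index.

We write $\|g\|_B^2=\sum_{h\in B}\langle g,h\rangle^2$, and introduce the norm
\begin{equation}\label{norm}
\|g\|_*=\sup_{B\ \text{wavelet block}}N_B^{-1/4}\|g\|_B .
\end{equation}
It is a norm of Besov--Morrey type (Kozono and Yamazaki, 1994).

\subsection{Maxisets robust to distortion}

Let $A$ be any map, linear or not, from a normed space $H$ to $L^2(\T)$, with $A0=0$. A \emph{procedure} is a family $\Delta=(\Delta_\eps)_{\eps>0}$ of level-$\alpha$ tests. A \emph{rate} is a family $r=(r_\eps)_{\eps>0}$ in $(0,\infty]$. The value $r_\eps=\infty$ means that nothing is required at noise level $\eps$.

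\begin{definition}
The \emph{$\delta$-robust maxiset} of $\Delta$ is
\[
MS_\delta(\Delta,r,A)=\big\{f\in H:\ \forall\eps>0,\ \ \|f\|\ge r_\eps\ \Rightarrow\ \Delta_\eps\text{ detects }T_\phi Af\text{ for all }\phi\in\Phi_\delta\big\}.
\]
\end{definition}

Keeping only $\phi=\mathrm{id}$ gives back the maxiset of Autin et al.\ (2018, Definition 2.1).

\section{The localized direct test and its maxiset performance}\label{s3}

Given a bound $M$ on the size of the signal, all logarithmic factors are expressed through
\[
\Lambda=\log\frac{2+M/\eps}{\delta}\ge1 .
\]

\subsection{The detection threshold of a signal}

\begin{theorem}\label{thr}
There are constants $c,C$ such that the following holds with
\[
u_\eps^-=c\,\eps\,\delta^{3d/8}\Lambda^{-1/2-3d/8},\qquad u_\eps^+=C\,\eps\,\Lambda^{1/2},
\]
for all $\eps>0$, all $\delta\in(0,1/2]$ and all $g$ such that $\|g\|_p\le M$.
\begin{enumerate}
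\item If $\|g\|_*\le u_\eps^-$, then $g$ is not $\delta$-detectable at noise level $\eps$.
\item If $\|g\|_*\ge u_\eps^+$, then $\Delta^{LD}_\eps$ detects $g$. If moreover $d\le3$, it detects $T_\phi g$ for all $\phi\in\Phi_{1/2}$.
\end{enumerate}
\end{theorem}

The first statement concerns a statistician who knows $g$ exactly, and the second a test that knows nothing about it. Minimax rates follow at once. Let $\Theta\subset H$ be any set on which $\|Af\|_p\le M$. Let $r^\star_\eps$ be the infimum of the $r$ for which some level-$\alpha$ test detects $T_\phi Af$ for all $\phi\in\Phi_\delta$ and all $f\in\Theta$ with $\|f\|\ge r$. Then, for $d\le3$,
\begin{equation}\label{modulus}
\Omega(u_\eps^-)\le r^\star_\eps\le\Omega(u_\eps^+),\qquad\text{where}\quad\Omega(u)=\sup\{\|f\|:\ f\in\Theta,\ \|Af\|_*\le u\}
\end{equation}
and $\sup\emptyset=0$. The computation of a separation rate is thus reduced to that of a modulus of continuity. No convexity or symmetry of $\Theta$ is needed.

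\begin{example}\label{pos}
If $g\ge0$, then $\|g\|_*\asymp\sup_Q|Q|^{-1/2}\int_Qg$, the supremum being over all cubes (see Section~\ref{pthr}). A distortion changes this quantity by a bounded factor, so it is the detection threshold, up to logarithms, in every dimension. For instance, let $g$ be constant on a tube of width $w$ around an $m$-dimensional coordinate subtorus, and zero elsewhere. Then $\|g\|_*\asymp w^{\min(m,d-m)/2}\|g\|$. For fixed $\delta$, detecting the resulting Lipschitz sheet requires $\|g\|/\eps$ of order $w^{-\min(m,d-m)/2}$, up to logarithms. For $m=1<d$, this is the exponent found for bands around paths by Arias-Castro, Cand\`es and Durand (2011).
\end{example}

\subsection{Optimality among all tests}

\begin{theorem}\label{opt}
Let $d\ge1$. There is a constant $C$ such that the following holds with
\[
\kappa_\eps=C\,\delta^{-d/4}\Lambda^{1+d/4}.
\]
If $\|g\|_p\le M$ and $g$ is $\delta$-detectable at noise level $\kappa_\eps\eps$, then $\Delta^{LD}_\eps$ detects $T_\phi g$ for all $\phi\in\Phi_{\delta/2}$.

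Consequently, for every procedure $\Delta$, every operator $A$ and every rate $r$,
\begin{equation}\label{incl}
MS_\delta(\Delta,r,A)\cap\{f:\|Af\|_p\le M\}\ \subset\ MS_{\delta/2}(\Delta^{LD},\tilde r,A),\qquad\tilde r_\eps=r_{\kappa_\eps\eps}.
\end{equation}
\end{theorem}

For fixed $\delta$ and a polynomial rate, $\tilde r$ differs from $r$ by a power of $\log(1/\eps)$. Autin et al.\ (2018) announce a counterpart of the maxiset for operators, which they call the maxi-class. If this is understood as the class of operators for which a given procedure is optimal, in the sense of (\ref{incl}), then the maxi-class of $\Delta^{LD}$ contains every operator with values in $L^p$.

\begin{remark}
For $d\le3$, Theorem~\ref{thr} gives (\ref{incl}) with the same $\delta$ on both sides, if $\kappa_\eps$ is replaced by $\kappa'_\eps=C\delta^{-3d/8}\Lambda^{1+3d/8}$. Also, Theorem~\ref{opt} and the first part of Theorem~\ref{thr} hold, with the same proofs, if $T_\phi g$ is defined as $g\circ\phi$.
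\end{remark}

The next result shows that the power of $\delta$ in Theorem~\ref{opt} cannot be improved by any test. It also shows that $C^1$ is the critical regularity: under any stronger H\"older bound on the distortions, every test loses a power of the resolution.

\begin{proposition}\label{sharp}
Let $\Delta$ be any level-$\alpha$ test at noise level $\eps$.
\begin{enumerate}
\item For every $\delta\le c$, there is a function $g$ with $\|g\|_\infty\le C\eps\delta^{-d/2}$ which $\Delta$ does not detect, and which is $\delta$-detectable at noise level $c\,\delta^{-d/4}\eps$.
\item Let $1<\gamma\le2$, and let $\Phi^\gamma$ be the set of $\phi\in\Phi_{1/2}$ such that $|\nabla\phi(x)-\nabla\phi(y)|\le|x-y|^{\gamma-1}$ for all $x,y$. For every $N=2^j\ge2$, there is a function $g$ with $\|g\|_\infty\le C\eps N^{d/2}$ which $\Delta$ does not detect, while one level-$\alpha$ test detects all $T_\phi g$, $\phi\in\Phi^\gamma$, at noise level $c\,N^{(1-1/\gamma)d/4}(\log N)^{-1/2}\eps$.
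\end{enumerate}
\end{proposition}

\subsection{The largest maxiset robust to filtering}

We now add a constraint of the decimation type, and describe the optimal maxiset as an approximation space. Let $H=\ell_2$, indexed by the wavelet indices, and
\[
A\theta=\sum_\lambda b_{|\lambda|}\theta_\lambda\psi_\lambda,\qquad0<b_j\le2^{-jt}\ \text{ for some }t>0.
\]
Without distortion, this is the sequence model $y_\lambda=b_{|\lambda|}\theta_\lambda+\eps\xi_\lambda$. We choose $p$ such that $d(1/2-1/p)<t$. By (\ref{lp}) below, there is then a constant $M$ such that $\|A\theta\|_p\le M$ whenever $\|\theta\|\le1$.

Call $\theta'$ a \emph{filtered version} of $\theta$ if $|\theta'_\lambda|\le|\theta_\lambda|$ for all $\lambda$. Decimations are a special case. Let $MS^{fil}_\delta(\Delta,r)$ be the set of $\theta$ with $\|\theta\|\le1$ whose filtered versions all belong to $MS_\delta(\Delta,r,A)$. Identifying wavelet blocks with sets of indices, define
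\begin{equation}\label{Rdef}
\mathcal R(\theta,u)=\inf_{\mathcal P}\Big\{\sum_{\lambda\notin\bigcup\mathcal P}\theta_\lambda^2+u^2\sum_{B\in\mathcal P}\Big(\sum_{\lambda\in B}b_{|\lambda|}^{-4}\Big)^{1/2}\Big\},
\end{equation}
where $\mathcal P$ runs over the finite collections of wavelet blocks. Set
\[
\mathcal K^\pm_r=\big\{\theta:\ \|\theta\|\le1,\ \ \mathcal R(\theta,u_\eps^\pm)<r_\eps^2\ \text{ for all }\eps>0\big\}.
\]

\begin{theorem}\label{fil}
For every procedure $\Delta$ and every rate $r$, we have $MS_\delta^{fil}(\Delta,r)\subset\mathcal K_r^-$. If $d\le3$, then
\[
\mathcal K_r^+\subset MS_\delta^{fil}(\Delta^{LD},r)\subset\mathcal K_r^- .
\]
\end{theorem}

The robust maxiset of the inverse test in Autin et al.\ (2018, Theorem 3.2) is described by an expression of the form (\ref{Rdef}) with a single block, fixed in advance and made of the first $D_\eps$ coefficients. In the optimal maxiset, the blocks are localized and are chosen for each signal.

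The gain can be polynomial. Let $b_j=2^{-jt}$, and suppose that level $j$ of $\theta$ has energy of order $2^{-2js}$, carried by one block of size of order $2^{jd'}$, where $0\le d'\le d$. Then
\[
\mathcal R(\theta,u)\lesssim\sum_j\min\big(2^{-2js},u^22^{j(2t+d'/2)}\big),
\]
which gives the rate $\eps^{4s/(4s+4t+d')}$ up to logarithms. The usual exponent corresponds to $d'=d$.

\section{Comparison of the direct and inverse approaches}\label{s4}

By Theorem~\ref{opt}, knowing the operator brings almost nothing when the distortion acts on the recording. Suppose now that it acts on the object:
\begin{equation}\label{model2}
Y=AT_\phi f+\eps\xi .
\end{equation}
Here $A$ is a linear map from a subspace $E$ of $L^2(\T)$ to a separable Hilbert space $K$, and
\begin{equation}\label{smooth}
\|Af\|\asymp\|f\|_{H^{-t}}\quad\text{on }E,\qquad\text{for some }0<t\le1 .
\end{equation}
Taking for $E$ the functions supported in a fixed ball inside the unit cell, this covers the X-ray transform in every dimension $d\ge2$ and the Radon transform for $d=2,3$ (Natterer, 1986, Theorem II.5.1). In this section, constants may also depend on $t$ and on the constants in (\ref{smooth}).

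Let $I_tf=\sum_\lambda2^{-t|\lambda|}\langle f,\psi_\lambda\rangle\psi_\lambda$, so that $\|I_tf\|\asymp\|f\|_{H^{-t}}$ (Meyer, 1992). By (\ref{smooth}), there are $c_A>0$ and a linear contraction $S:K\to L^2(\T)$ such that $SA=c_AI_t$ on $E$. If $\xi'$ is an independent white noise, then
\begin{equation}\label{simul}
\tilde Y=SY+\eps(I-SS^*)^{1/2}\xi'
\end{equation}
is distributed as $c_AI_tT_\phi f+\eps\xi$. The \emph{localized inverse test} $\Delta^{LI}_\eps$ applies (\ref{test}) to $\tilde Y$. Up to the added noise, it works on the wavelet--vaguelette coefficients of Donoho (1995).

\begin{theorem}\label{obj}
Assume (\ref{smooth}), and define $u_\eps^\pm$ and $\kappa'_\eps$ as in Section~\ref{s3}, with suitable constants. Let $\|f\|\le M$, with $T_\phi f\in E$ for all $\phi\in\Phi_\delta$.
\begin{enumerate}
\item If $\|I_tf\|_*\le u_\eps^-$, no level-$\alpha$ test detects all $AT_\phi f$, $\phi\in\Phi_\delta$, at noise level $\eps$.
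\item If $\|I_tf\|_*\ge u_\eps^+$, then $\Delta_\eps^{LI}$ detects $Af$.
\item If some level-$\alpha$ test detects all $AT_\phi f$, $\phi\in\Phi_\delta$, at noise level $\kappa'_\eps\eps$, then $\Delta_\eps^{LI}$ detects all $AT_\phi f$, $\phi\in\Phi_{\delta/2}$.
\end{enumerate}
\end{theorem}

The third statement says that $\Delta^{LI}$ has the largest robust maxiset in model (\ref{model2}), in the same sense as in (\ref{incl}). No test that ignores the operator has this property.

\begin{proposition}\label{nodirect}
Let $0<t\le1$, $j\ge1$, and let $\Delta$ be a level-$\alpha$ test at noise level $\eps$ on $K=L^2(\T)$. There are an operator $A$ with $\|A\cdot\|=\|I_t\cdot\|$ and a function $f$ with $\|f\|\le C\eps2^{j(1+d/4)}$ such that $\Delta$ does not detect $Af$, while one level-$\alpha$ test detects all $AT_\phi f$, $\phi\in\Phi_{1/2}$, at noise level $c\,2^{jd/4}j^{-1/2}\eps$.
\end{proposition}

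Which approach is better therefore depends on where the distortion acts. Local energies should be computed in the space where the geometry is uncertain.

\section{Conclusion}\label{s5}

Under an unknown distortion that is small in $C^1$, the fine structure of a signal is of almost no use for detecting it. Only its local energies matter. As a result, the maxiset comparison of tests has a winner among all procedures, and its maxiset is explicit.

Three points are not settled here. We have not determined the best powers of the logarithm. For $d\ge4$ and signals of variable sign, we prove the optimality of the test, but not that $\|g\|_*$ itself is the threshold. Finally, for distortions of the object, the case $t>1$ remains open.

\section{Proofs}\label{s6}

\subsection{Technical results}

We use the second moment method in the following standard form (Ingster and Suslina, 2003; Baraud, 2002). Let $g$ be a bounded random element of a separable Hilbert space, and $g'$ an independent copy. The likelihood ratio of $\E\,\mathbb P_{g,\eps}$ with respect to $\mathbb P_{0,\eps}$ has second moment $\E\exp(\langle g,g'\rangle/\eps^2)$. Hence, if
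\begin{equation}\label{ingster}
\E\exp\big(\langle g,g'\rangle/\eps^2\big)\le1+(1-\alpha-\beta)^2,
\end{equation}
these two laws are within total variation distance $(1-\alpha-\beta)/2$, and every level-$\alpha$ test fails to detect some realization of $g$.

\begin{lemma}\label{power}
The test $\Delta^{LD}_\eps$ has level $\alpha$. It detects $g$ as soon as $\|g\|_B^2\ge C\eps^2\nu_B\sqrt{N_B}$ for some block $B$.
\end{lemma}

\begin{proof}
By Lemma 1 of Laurent and Massart (2000), $\mathbb P(\chi^2_N-N\ge2\sqrt{Nx}+2x)\le e^{-x}$. The level is thus at most $\sum_i\alpha/(2i^2)\le\alpha$. There are at most $2^{C\nu}$ blocks of depth at most $\nu$. Hence $x_B\le C\nu_B$, and the threshold for $B$ is at most $C\eps^2\nu_B\sqrt{N_B}$. The statistic has mean $\|g\|_B^2$ and variance $2\eps^4N_B+4\eps^2\|g\|_B^2$, so Chebyshev's inequality gives the second claim.
\end{proof}

For Theorem~\ref{obj} we need functions with values in a separable real Hilbert space $\HH$. For all the other results, one can take $\HH=\R$ and $m_\lambda=\psi_\lambda$ in what follows.

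A family $(m_\lambda)$ is a \emph{system of molecules} if each $m_\lambda$ is the periodization of an $\HH$-valued function that is supported in $CI_\lambda$, is bounded by $C2^{|\lambda|d/2}$ and, when $|\lambda|\ge1$, is orthogonal to the polynomials of degree less than $d$. At each level the supports have bounded overlap, so
\begin{equation}\label{lp}
\Big\|\sum_{|\lambda|=j}\vartheta_\lambda m_\lambda\Big\|_p\le C2^{jd(1/2-1/p)}\Big(\sum_{|\lambda|=j}\vartheta_\lambda^2\Big)^{1/2}.
\end{equation}
We fix a smooth even probability density $k$ supported in $[-1,1]^d$, and write $k_\sigma=\sigma^{-d}k(\cdot/\sigma)$.

\begin{lemma}\label{atoms}
Let $g=\sum_\lambda\vartheta_\lambda m_\lambda$ converge in $L^2$, and let $\mu=\|\sum_\lambda\vartheta_\lambda\psi_\lambda\|_*$. Let $q$ be an integer with $d/4<q\le d$, and let $0<\sigma\le\ell\le1$. If $h$ is supported in a cube of side $\ell$, with $\|h\|\le1$ and $\|\nabla^qh\|\le\sigma^{-q}$, then
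\[
|\langle g,h\rangle|\le C\mu\,(\ell/\sigma)^{d/4}.
\]
In particular, for $\sigma\le1$ and every cube $O$ of side $\ell\ge\sigma$,
\begin{equation}\label{energy}
\|g*k_\sigma\|_{L^2(O)}\le C\mu\,(\ell/\sigma)^{d/4}.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\sum_{|\lambda|=j}\langle m_\lambda,h\rangle^2\le C\min\big\{(2^j\ell)^d,\ 1,\ (2^j\sigma)^{-2q}\big\}.
\]
The second bound follows from the bounded overlap of the supports. The first matters only if $2^j\ell\le1$. There are then at most $C$ nonzero terms, and $\|h\|_1\le\ell^{d/2}$. The third matters only if $2^j\sigma>1$, so that $j\ge1$. It follows from the vanishing moments and from Poincar\'e's inequality of order $q$ on the cubes $CI_\lambda$.

The indices of level $j$ with $\langle m_\lambda,h\rangle\ne0$ lie in at most $C$ wavelet blocks, each of size at most $C\max(1,2^j\ell)^d$. By the Cauchy--Schwarz inequality at each level,
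\[
|\langle g,h\rangle|\le C\mu\sum_{j\ge0}\max(1,2^j\ell)^{d/4}\min\big\{(2^j\ell)^{d/2},1,(2^j\sigma)^{-q}\big\}\le C\mu(\ell/\sigma)^{d/4},
\]
because $q>d/4$. To get (\ref{energy}), apply this with $q=d$ to a constant multiple of $h*k_\sigma$, where $h$ runs over the unit ball of $L^2(O)$.
\end{proof}

\subsection{Hiding a signal by a random distortion}

In this subsection, $g\in L^p(\T;\HH)$ and
\[
T_\phi g(x)=w(\nabla\phi(x))\,g(\phi(x)),
\]
where $w$ is a continuous map from the matrices $J$ with $|J-I|\le1/2$ to the operators on $\HH$, and $\|w(J)\|\le C$. Model (\ref{model}) corresponds to $w=\det$. For an integer $L\ge6$ and a small constant $c_0\le1$ depending only on $d$, put
\[
\rho=c_0\delta/L,\qquad\sigma_l=\rho2^{-l},\qquad g_l=g*k_{\sigma_{l+1}} .
\]

\begin{proposition}\label{hide}
Suppose that the two following conditions hold for all $5\le l<L$.
\begin{itemize}
\item[(A)] For every cube $O$ of side $\ell\ge2^{-l}$, we have $\|g_l\|_{L^2(O)}\le a_1(\ell/\sigma_l)^{d/4}$.
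\item[(B)] For $5\le i<l$, every $\HH$-valued $h_1$ supported in a cube of side $2^{-l}$, and every scalar $h_2$ supported in a cube of side $\sigma_i$,
\[
|\langle g_l,h_1*h_2\rangle|\le a_2\,(2^{-l}\sigma_i)^{d/4}\|h_1\|\,\|h_2\| .
\]
\end{itemize}
Put $\eta=\rho^{-d}(a_1^4+a_1^2a_2^2)+\|g\|_p^4\,2^{-Ld(1-2/p)}$. There is a constant $c_*>0$ such that, if $L^2\eta\le c_*\eps^4$, then $g$ is not $\delta$-detectable at noise level $\eps$.
\end{proposition}

\begin{proof}
By scaling we may take $\eps=1$. We build a random $\phi\in\Phi_\delta$ and show that, for an independent copy $\phi'$, the overlap $X=\langle T_\phi g,T_{\phi'}g\rangle$ satisfies
\begin{equation}\label{goal}
\E e^X\le\exp\big(C\sqrt\eta+CL\eta\big).
\end{equation}
For $c_*$ small enough, this implies (\ref{ingster}). The proof reveals the distortions from coarse to fine scales. This is done twice, once for $X$ and once for a bound on its conditional variance.

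\medskip\noindent\emph{Step 1: the prior and the filtration.}
Let $\D_l$ be the set of dyadic cubes of side $2^{-l}$, which we call cubes of level $l$. For $Q\in\D_l$, let $\chi_Q$ be a smooth function with values in $[0,1]$, equal to $1$ on $Q$, supported in $3Q$, with $|\nabla\chi_Q|\le C2^l$. Let the $\zeta_Q$ be independent random vectors with density $k$, and set
\[
\phi(x)=x+\sum_{l=5}^L\sum_{Q\in\D_l}\sigma_l\,\zeta_Q\,\chi_Q(x).
\]
Each level contributes at most $C\rho$ to $|\phi-\mathrm{id}|$ and to $|\nabla\phi-I|$. If $c_0$ is small, then $\phi\in\Phi_\delta$ for all values of the $\zeta_Q$ in $[-1,1]^d$. Two properties will be used repeatedly.
\begin{itemize}
\item \emph{Locality.} The value $T_\phi g(x)$ depends only on the $\zeta_Q$ such that $x\in3Q$.
\item \emph{Translation.} Inside $Q$, a change of $\zeta_Q$ translates $\phi$ and does not modify $\nabla\phi$.
\end{itemize}

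Split each $\D_l$ into $16^d$ classes according to the integer coordinates of the cubes modulo $16$. Within a class, the cubes $9Q$ are disjoint. List the classes as $\mathcal C_1,\dots,\mathcal C_{\bar n}$ by non-decreasing level, so that $\bar n\le16^dL$, and write $n(Q)=n$ if $Q\in\mathcal C_n$. Let $\F_n$ be generated by the $\zeta_Q$ and $\zeta'_Q$ with $n(Q)\le n$. Define
\[
G_n=\E[T_\phi g\mid\F_n],\qquad G'_n=\E[T_{\phi'}g\mid\F_n],\qquad U_Q=\int_{3Q}\langle G_{n(Q)},G'_{n(Q)}\rangle_\HH\,dx .
\]
Note that $G_n$ depends only on the variables $\zeta$, and $G_n'$ only on the variables $\zeta'$.

\medskip\noindent\emph{Step 2: deterministic bounds.}
Let $5\le l<L$, and suppose that $n=0$ or that $\mathcal C_n$ has level at most $l$. For $P\in\D_{l+1}$, the variable $\zeta_P$ is independent of $\F_n$. Integrating it first and using the translation property, we get
\begin{equation}\label{smoothing}
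G_n(x)=\E\big[w(\nabla\phi(x))\,g_l\big(\phi(x)-\sigma_{l+1}\zeta_P\big)\,\big|\,\F_n\big]\qquad\text{for a.e. }x\in P .
\end{equation}
Since $\phi^{-1}$ is $2$-Lipschitz and $\rho\le1/2$, the set $\phi(P)-\sigma_{l+1}\zeta_P$ is contained in $\phi(3P)$. The sets $\phi(3P)$ have bounded overlap. Let $O$ be a cube of side $\ell$ which is a union of cubes of level $l$. Jensen's inequality, a change of variables on each $P\subset O$, and (A) give
\begin{equation}\label{Gn}
\|G_n\|_{L^2(O)}^2\le C\sup_\phi\|g_l\|^2_{L^2(\phi(3O))}\le Ca_1^2(\ell/\sigma_l)^{d/2}.
\end{equation}
The same holds for $G_n'$. In particular $\|G_0\|^2\le Ca_1^2\rho^{-d/2}$, and $|U_Q|\le Ca_1^2\rho^{-d/2}$ for all $Q$ of level less than $L$.

For $Q\in\D_L$, we use instead $\|G_n\|_p\le C\|g\|_p$ and H\"older's inequality. They give
\[
\|G_n\|^2_{L^2(3Q)}\le C\|g\|_p^22^{-Ld(1-2/p)},
\]
and likewise for $G_n'$. Moreover $\sum_{Q\in\mathcal C_n}\|G'_n\|^2_{L^2(3Q)}\le C\|g\|_p^2$ for each $n$. Altogether,
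\begin{equation}\label{det}
\|G_0\|^2\le C\sqrt\eta,\qquad|U_Q|\le C\sqrt\eta\ \text{ for all }Q,\qquad\sum_{Q\in\D_L}U_Q^2\le C\eta .
\end{equation}

\medskip\noindent\emph{Step 3: the variance still to come near a cube.}
For $R\in\D_i$ and $n=n(R)$, put
\[
Z_R=\sum_{Q:\ n(Q)>n,\ 3Q\cap3R\ne\emptyset}\E[U_Q^2\mid\F_n].
\]
Every $Q$ in this sum has a level $l\ge i$, and therefore $3Q\subset9R$. We claim that
\begin{equation}\label{Z}
0\le Z_R\le\bar z:=CL\eta .
\end{equation}
It suffices to show that each level $l$ contributes at most $C\eta$. For $l=i$, there are at most $C$ terms and we use (\ref{det}). For $l=L$, we use (\ref{det}) again.

Let now $i<l<L$, let $Q\in\D_l$ and let $n'=n(Q)$. The cube $3Q$ is the union of $6^d$ cubes $P\in\D_{l+1}$. By (\ref{smoothing}), $U_Q=\sum_P\E[\Gamma_P\mid\F_{n'}]$, where
\[
\Gamma_P=\int_P\big\langle w(\nabla\phi)\,g_l(\phi-\sigma_{l+1}\zeta_P),\,G'_{n'}\big\rangle_\HH\,dx .
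\]
By Jensen's inequality, $\E[U_Q^2\mid\F_n]\le6^d\sum_P\E[\Gamma_P^2\mid\F_n]$.

Let $\hat P$ be the cube of level $i+1$ that contains $P$. It differs from $P$, and $\zeta_{\hat P}$ is not among the variables that generate $\F_n$. Let $\phi^\circ$ be the distortion obtained by setting $\zeta_P=\zeta_{\hat P}=0$. On $P$,
\[
\phi-\sigma_{l+1}\zeta_P=\phi^\circ+\sigma_{i+1}\zeta_{\hat P},\qquad\nabla\phi=\nabla\phi^\circ .
\]
The change of variables $y=\phi^\circ(x)$ gives
\[
\Gamma_P=\int\big\langle g_l(y+\sigma_{i+1}\zeta_{\hat P}),h_1(y)\big\rangle_\HH\,dy .
\]
Here $h_1$ does not depend on $\zeta_{\hat P}$, it is supported in a cube of side $2^{-l}$, and $\|h_1\|\le C\|G'_{n'}\|_{L^2(P)}$.

The shift $\sigma_{i+1}\zeta_{\hat P}$ lies in a fixed cube of side $\sigma_i$, and has a density bounded by $C\sigma_i^{-d}$. By duality in $h_2$, condition (B) bounds the $L^2$ norm on that cube of $z\mapsto\int\langle g_l(y+z),h_1(y)\rangle_\HH\,dy$. Integrating with respect to $\zeta_{\hat P}$ alone, we obtain
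\[
\E_{\zeta_{\hat P}}\Gamma_P^2\le Ca_2^2\,(2^{-l}/\sigma_i)^{d/2}\,\|G'_{n'}\|^2_{L^2(P)} .
\]
We sum over $P$, and over the cubes $Q$ of one class $\mathcal C_{n'}$ that occur in $Z_R$. The corresponding cubes $3Q$ are disjoint and contained in $9R$. By (\ref{Gn}) with $O=9R$, this class contributes at most
\[
Ca_2^2\,(2^{-l}/\sigma_i)^{d/2}\,a_1^2\,(2^{-i}/\sigma_l)^{d/2}=Ca_1^2a_2^2\rho^{-d}\le C\eta .
\]
There are $16^d$ classes at level $l$, so (\ref{Z}) is proved.

\medskip\noindent\emph{Step 4: an exponential moment for the total variance.}
Let
\[
v_Q=\E[U_Q^2\mid\F_{n(Q)-1}],\qquad V=\sum_Qv_Q,\qquad V_n=\E[V\mid\F_n].
\]
Then $V_n=\sum_{n(Q)\le n}v_Q+\sum_{n(Q)>n}\E[U_Q^2\mid\F_n]$. For $n\ge1$, the first sum is $\F_{n-1}$-measurable. By locality, so is every term of the second sum for which $3Q$ meets no $3R$ with $R\in\mathcal C_n$. Since the cubes $9R$, $R\in\mathcal C_n$, are disjoint, each remaining term belongs to exactly one $Z_R$. For the same reason, given $\F_{n-1}$, the variable $Z_R$ depends only on $(\zeta_R,\zeta'_R)$.

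Thus $V_n$ is the sum of a non-negative $\F_{n-1}$-measurable variable and of the conditionally independent variables $Z_R$, $R\in\mathcal C_n$. If $0\le s\le1/\bar z$, then $e^{sZ_R}\le1+(s+s^2\bar z)Z_R$ by (\ref{Z}). Hence
\[
\E[e^{sV_n}\mid\F_{n-1}]\le\exp\big((s+s^2\bar z)V_{n-1}\big).
\]
If $c_*$ is small, then $16\,\bar n\bar z\le1$. We apply the last inequality for $n=\bar n,\dots,1$, starting from $s=4$. As long as $s\le8$, each step increases $s$ by at most $64\bar z$, so $s$ never exceeds $8$. This gives $\E e^{4V}\le e^{8V_0}$. Every cube of level greater than $5$ occurs in some $Z_R$ with $R\in\D_5$, so $V_0\le CL\eta$ by (\ref{det}) and (\ref{Z}). Therefore
\begin{equation}\label{eV}
\E e^{4V}\le e^{CL\eta}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Let $X_n=\langle G_n,G'_n\rangle$, so that $X_{\bar n}=X$ and $X_0=\|G_0\|^2$. Outside the cubes $3Q$, $Q\in\mathcal C_n$, we have $G_n=G_{n-1}$ and $G'_n=G'_{n-1}$. By the independence of the two copies, $\langle G_n(x),G_n'(x)\rangle_\HH$ is a martingale for a.e.\ $x$. Hence
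\[
X_n-X_{n-1}=\sum_{Q\in\mathcal C_n}\big(U_Q-\E[U_Q\mid\F_{n-1}]\big).
\]
Given $\F_{n-1}$, the terms are independent and centred, with variances at most $v_Q$. By (\ref{det}), they are bounded by $1/2$ if $c_*$ is small. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\big[e^{2(X_n-X_{n-1})}\mid\F_{n-1}\big]\le\exp\Big(4\sum_{Q\in\mathcal C_n}v_Q\Big).
\]
It follows that $\E e^{2(X-X_0)-4V}\le1$. By the Cauchy--Schwarz inequality, $\E e^X\le e^{X_0}(\E e^{4V})^{1/2}$. Together with (\ref{det}) and (\ref{eV}), this proves (\ref{goal}).
\end{proof}

\subsection{Proof of Theorem~\ref{thr}}\label{pthr}

\emph{Part 1.} We prove it in the setting of Proposition~\ref{hide}, for any $g=\sum_\lambda\vartheta_\lambda m_\lambda$ with $\|g\|_p\le M$, and with $\|g\|_*$ replaced by the number $\mu$ of Lemma~\ref{atoms}. Since $M/\eps\le e^\Lambda$, we can choose $L=\lceil C\Lambda\rceil\ge6$ such that
\begin{equation}\label{Lchoice}
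L^2M^42^{-Ld(1-2/p)}\le c_*\eps^4/2 .
\end{equation}
By (\ref{energy}), condition (A) holds with $a_1=C\mu$.

For (B), let $\ell_1\le\ell_2$ be the two numbers $2^{-l}$ and $\sigma_i$. The function $h_1*h_2$ is supported in a cube of side $2\ell_2$. By Young's inequality, $\|h_1*h_2\|\le\ell_1^{d/2}\|h_1\|\|h_2\|$. So (A) gives
\[
|\langle g_l,h_1*h_2\rangle|\le C\mu(\ell_2/\sigma_l)^{d/4}\ell_1^{d/2}\|h_1\|\|h_2\|=C\mu(\ell_1/\sigma_l)^{d/4}(\ell_1\ell_2)^{d/4}\|h_1\|\|h_2\| .
\]
As $\ell_1/\sigma_l\le1/\rho$, (B) holds with $a_2=C\mu\rho^{-d/4}$. Proposition~\ref{hide} thus applies as soon as $CL^2\rho^{-3d/2}\mu^4\le c_*\eps^4/2$. This follows from $\mu\le u_\eps^-$ if the constant in $u_\eps^-$ is small enough.

\medskip\noindent\emph{Part 2.} Let $B=B(j,Q)$. By H\"older's inequality, $\|g\|_B^2\le\|g\|^2_{L^2(CQ)}\le CM^2|Q|^{1-2/p}$. Since $p\le4$, we also have $\sqrt{N_B}\ge(2^{jd}|Q|)^{1-2/p}$. Therefore
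\[
\|g\|_B^2/\sqrt{N_B}\le CM^22^{-jd(1-2/p)} .
\]
If $\|g\|_*\ge\eps$, the supremum in (\ref{norm}) is thus attained at a block of depth at most $C\Lambda$. By Lemma~\ref{power}, $\Delta^{LD}_\eps$ detects $g$ when $\|g\|_*\ge C\eps\sqrt\Lambda$.

Let now $d\le3$ and $\phi\in\Phi_{1/2}$, and let $h$ be a unit vector in the span of $B(j,Q)$. The function $h\circ\phi$ is supported in a cube of side $\min(1,C|Q|^{1/d})$, with $\|h\circ\phi\|\le C$ and $\|\nabla(h\circ\phi)\|\le C2^j$. Since $1>d/4$, Lemma~\ref{atoms} applies to $T_\phi g$ with $q=1$, and gives
\[
|\langle g,h\rangle|=|\langle T_\phi g,h\circ\phi\rangle|\le C\|T_\phi g\|_*N_B^{1/4}.
\]
Hence $\|T_\phi g\|_*\ge c\|g\|_*$. It remains to apply the previous paragraph to $T_\phi g$, whose $L^p$ norm is at most $CM$. \qed

\medskip\noindent\emph{Proof of the equivalence in Example~\ref{pos}.} Let $g\ge0$ and $s=\sup_Q|Q|^{-1/2}\int_Qg$. We have $|\langle g,\psi_\lambda\rangle|\le C2^{|\lambda|d/2}\int_{CI_\lambda}g$. So each coefficient is at most $Cs$ in absolute value, and the sum of the absolute values over a wavelet block $B$ is at most $Cs\sqrt{N_B}$. This gives $\|g\|_*\le Cs$. Conversely, Lemma~\ref{atoms} with $\sigma\asymp\ell$, applied to a smooth bump $h\ge|Q|^{-1/2}\mathbf 1_Q$, gives $s\le C\|g\|_*$. \qed

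\subsection{Proof of Theorem~\ref{opt}}

Suppose that $\Delta^{LD}_\eps$ does not detect $\tilde g=T_{\phi_0}g$, for some $\phi_0\in\Phi_{\delta/2}$. We have $\phi_0\circ\phi\in\Phi_\delta$ for all $\phi\in\Phi_{\delta/4}$. By (\ref{basic}), it is enough to show that $\tilde g$ is not $(\delta/4)$-detectable at noise level $\kappa_\eps\eps$. We apply Proposition~\ref{hide} to $\tilde g$, with $\delta/4$ in place of $\delta$. We take $L=\lceil C\Lambda\rceil$ such that (\ref{Lchoice}) holds with $M$ replaced by $\|\tilde g\|_p\le CM$.

By the second part of Theorem~\ref{thr}, $\|\tilde g\|_*\le C\eps\sqrt\Lambda$. So (A) holds with $a_1=C\eps\sqrt\Lambda$. We now use the Fourier blocks to show that (B) holds with $a_2=C\eps\sqrt\Lambda$. By Lemma~\ref{power},
\begin{equation}\label{missed}
\|\tilde g\|_B\le C\eps\sqrt{\nu_B}\,N_B^{1/4}\qquad\text{for every block }B.
\end{equation}

Both $h_1$ and $h_2$ are scalar here. We relabel them so that their supporting cubes have sides $\ell_1\le\ell_2$. These sides lie in $[\sigma_l,2^{-5}]$, and $\ell_1\ell_2=2^{-l}\sigma_i$. We must bound $\langle\tilde g,F\rangle$, where $F=k_{\sigma_{l+1}}*h_1*h_2$.

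The function $F$ is supported in a cube of side $3\ell_2$, hence in a window $W$ of side $2^{-j}\in[6\ell_2,12\ell_2)$. Partition $\R^d$ into dyadic cubes $\omega$ whose common side lies in $[1/\ell_1,2/\ell_1)$. The blocks $B_\omega=B(W,\omega)$ together form an orthonormal basis of $L^2(W)$, and $N_{B_\omega}\le C(\ell_2/\ell_1)^d$. Denoting by a hat the Fourier transform on $\R^d$, we have
\[
\|F\|_{B_\omega}\le\sqrt2\,\sup_\omega|\hat k_{\sigma_{l+1}}|\ \sup_\omega|\hat h_1|\ e_\omega,\qquad e_\omega^2=2^{jd}\sum_{z\in\omega\cap2^j\Z^d}|\hat h_2(z)|^2 .
\]
We control the three factors in turn.

First, let $y_\omega=\sigma_l\operatorname{dist}(0,\omega)$. Since $\ell_1\ge\sigma_l$ and $\log(1/\sigma_l)\le C\Lambda$, we have $\nu_{B_\omega}\le C\Lambda+C\log(1+y_\omega)$. Also $\sup_\omega|\hat k_{\sigma_{l+1}}|\le C/(1+y_\omega)$. Hence
\[
\sqrt{\nu_{B_\omega}}\,\sup_\omega|\hat k_{\sigma_{l+1}}|\le C\sqrt\Lambda .
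\]

Second, $|\hat h_1|$ does not change if we translate $h_1$ so that its support lies in $[-\ell_1,\ell_1]^d$. Then $\|\nabla^q\hat h_1\|\le C\ell_1^q\|h_1\|$ for $q\le d$. Sobolev's inequality on each $\omega$ gives the Plancherel--P\'olya bound
\[
\sum_\omega\sup_\omega|\hat h_1|^2\le C\sum_{q=0}^d\ell_1^{d-2q}\|\nabla^q\hat h_1\|^2\le C\ell_1^d\|h_1\|^2 .
\]

Third, $\sum_\omega e_\omega^2=\|h_2\|^2$ by Parseval's identity.

Combining these bounds with (\ref{missed}) and the Cauchy--Schwarz inequality,
\[
|\langle\tilde g,F\rangle|\le\sum_\omega\|\tilde g\|_{B_\omega}\|F\|_{B_\omega}\le C\eps\sqrt\Lambda\,(\ell_2/\ell_1)^{d/4}\ell_1^{d/2}\|h_1\|\|h_2\|=C\eps\sqrt\Lambda\,(\ell_1\ell_2)^{d/4}\|h_1\|\|h_2\| .
\]
This is (B). Consequently $L^2\eta\le C\delta^{-d}\Lambda^{4+d}\eps^4$, which is at most $c_*(\kappa_\eps\eps)^4$ if the constant in $\kappa_\eps$ is large enough. The first assertion follows.

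For (\ref{incl}), let $f$ belong to the left-hand side, and suppose that $\|f\|\ge\tilde r_\eps$. The test $\Delta_{\kappa_\eps\eps}$ shows that $Af$ is $\delta$-detectable at noise level $\kappa_\eps\eps$, and we apply the first assertion to $g=Af$. \qed

\subsection{Proof of Theorem~\ref{fil}}

We first show that
\begin{equation}\label{flow}
\mathcal R(\theta,u)=\max\big\{\|\theta'\|^2:\ \theta'\text{ is a filtered version of }\theta,\ \|A\theta'\|_*\le u\big\}.
\end{equation}
The constraints on the right do not couple different levels. At level $j$, with $x_\lambda=(\theta'_\lambda)^2$, they read
\[
0\le x_\lambda\le\theta_\lambda^2,\qquad\sum_{\lambda\in B}x_\lambda\le u^2b_j^{-2}\sqrt{N_B}\quad\text{for all }B=B(j,Q).
\]
The blocks of level $j$ form a tree under inclusion, to which we attach the indices $\lambda$ as leaves. Give the edge entering a block $B$, including the root, the capacity $u^2b_j^{-2}\sqrt{N_B}$. Give the edge entering a leaf $\lambda$ the capacity $\theta_\lambda^2$. Maximizing $\sum x_\lambda$ is then a maximal flow problem from the root to the leaves.

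A cut consists of some blocks and of all the leaves that they do not cover. By the max-flow min-cut theorem, the maximum equals the minimum of the expression in (\ref{Rdef}) restricted to level $j$. We sum over $j$. Finite collections give the same infimum, because $\sum_{|\lambda|>j}\theta_\lambda^2\to0$. This proves (\ref{flow}).

By (\ref{flow}), $\mathcal R(\theta,u)<r_\eps^2$ holds if and only if every filtered version $\theta'$ with $\|\theta'\|\ge r_\eps$ satisfies $\|A\theta'\|_*>u$. If $\theta\in MS_\delta^{fil}(\Delta,r)$, then every such $A\theta'$ is $\delta$-detectable at noise level $\eps$. So $\|A\theta'\|_*>u_\eps^-$ by Theorem~\ref{thr}, and $\theta\in\mathcal K_r^-$. If $\theta\in\mathcal K_r^+$ and $d\le3$, then $\|A\theta'\|_*>u_\eps^+$ for every such $\theta'$. By the same theorem, $\Delta_\eps^{LD}$ detects all the $T_\phi A\theta'$. \qed

\subsection{Proof of Theorem~\ref{obj}}

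Choose $p\in(2,4]$ such that $d(1/2-1/p)<t$. By (\ref{lp}), $\|I_tf\|_p\le CM$. Part 2 therefore follows from Theorem~\ref{thr}, applied to $c_AI_tf$.

\medskip\noindent\emph{Part 1.} We lift the problem to a direct one, for a vector-valued signal. If $|\lambda|\ge1$, one factor of $\psi_\lambda$ is a mother wavelet. Its primitive is compactly supported and has $d$ vanishing moments. Hence $\psi_\lambda=2^{-|\lambda|}\dv\Psi_\lambda$, where the $\Psi_\lambda$ are $\R^d$-valued molecules. Writing $f_\lambda=\langle f,\psi_\lambda\rangle$, we have for every $j\ge0$
\[
f=f_{\le j}+\dv F_{>j},\qquad f_{\le j}=\sum_{|\lambda|\le j}f_\lambda\psi_\lambda,\qquad F_{>j}=\sum_{|\lambda|>j}2^{-|\lambda|}f_\lambda\Psi_\lambda .
\]
Let $\mathcal J=\{0,1,2,\dots\}$ if $t<1$, and $\mathcal J=\{0\}$ if $t=1$. Put $\HH=\ell_2(\mathcal J;\R\times\R^d)$ and
\[
g=\big(2^{-jt}f_{\le j},\ 2^{j(1-t)}F_{>j}\big)_{j\in\mathcal J}.
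\]
Then $g=\sum_\lambda2^{-t|\lambda|}f_\lambda m_\lambda$, where, for $|\lambda|=i$,
\[
m_\lambda=\big(2^{-(j-i)t}\psi_\lambda\mathbf 1_{j\ge i},\ 2^{-(i-j)(1-t)}\Psi_\lambda\mathbf 1_{j<i}\big)_{j\in\mathcal J}.
\]
The weights are square-summable over $\mathcal J$, uniformly in $i$, so $(m_\lambda)$ is a system of molecules. The associated number $\mu$ is $\|I_tf\|_*$, and $\|g\|_p\le CM$ by (\ref{lp}).

Let $w(J)$ act on each coordinate of $\HH$ by $(s,v)\mapsto(s\det J,\ (\det J)J^{-1}v)$. Testing against smooth functions and changing variables gives Piola's identity
\[
\big((\dv F)\circ\phi\big)\det\nabla\phi=\dv\big((\det\nabla\phi)(\nabla\phi)^{-1}\,F\circ\phi\big).
\]
It follows that $h=T_\phi f\in E$ and $\mathbf h=(h_j,H_j)_{j\in\mathcal J}=T_\phi g$ are related by
\begin{equation}\label{compat}
h=2^{jt}h_j+2^{-j(1-t)}\dv H_j\qquad\text{for all }j\in\mathcal J .
\end{equation}

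Consider any pair $(h,\mathbf h)\in E\times L^2(\T;\HH)$ that satisfies (\ref{compat}). If $t<1$, test the $j$-th identity against the unit vectors in the span of the wavelets of level $j$, whose gradients have norm at most $C2^j$. This gives
\[
2^{-jt}\Big(\sum_{|\lambda|=j}\langle h,\psi_\lambda\rangle^2\Big)^{1/2}\le\|h_j\|+C\|H_j\|,
\]
and hence $\|I_th\|\le C\|\mathbf h\|$. If $t=1$, we have directly $\|h\|_{H^{-1}}\le C\|\mathbf h\|$. In both cases, $\|Ah\|\le C_1\|\mathbf h\|$ for some constant $C_1$.

The linear map $C_1\mathbf h\mapsto Ah$ therefore extends to a contraction from $L^2(\T;\HH)$ to $K$. As in (\ref{simul}), it provides a randomization, independent of $\phi$, which turns $T_\phi(C_1g)+\eps\xi$ into $AT_\phi f+\eps\xi$ and pure noise into pure noise. A level-$\alpha$ test detecting all the $AT_\phi f$ would thus make $C_1g$ $\delta$-detectable at noise level $\eps$. If $\|I_tf\|_*\le u_\eps^-$, with a small enough constant, this contradicts the general form of Part 1 proved in Section~\ref{pthr}.

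\medskip\noindent\emph{Part 3.} Suppose that $\Delta_\eps^{LI}$ does not detect $A\tilde f$, where $\tilde f=T_{\phi_0}f$ and $\phi_0\in\Phi_{\delta/2}$. Then $\|\tilde f\|\le CM$, and $\|I_t\tilde f\|_*\le C\eps\sqrt\Lambda$ by Part 2. We apply Part 1 to $\tilde f$, with $\delta/4$ in place of $\delta$, at noise level $\kappa'_\eps\eps\ge\eps$. The corresponding logarithm is at most $C\Lambda$, so the hypothesis of Part 1 holds if the constant in $\kappa'_\eps$ is large enough. Hence no level-$\alpha$ test detects all $AT_{\phi_0\circ\phi}f$, $\phi\in\Phi_{\delta/4}$, at that noise level. Since $\phi_0\circ\phi\in\Phi_\delta$, this proves the claim. \qed

\subsection{Proofs of Propositions~\ref{sharp} and \ref{nodirect}}

Let $B=B(j,Q)$, and let $g=a\sum_{\psi_\lambda\in B}\pm\psi_\lambda$, with independent uniform signs and $a=c\eps N_B^{-1/4}$. The left-hand side of (\ref{ingster}) equals $\cosh(a^2/\eps^2)^{N_B}\le e^{c^4/2}$. For $c$ small, we can therefore fix the signs so that $\Delta$ does not detect $g$. This function is supported in $O=CQ$, and
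\[
\|g\|=c\eps N_B^{1/4},\qquad\|g\|_\infty\le C\eps2^{jd/2},\qquad\|g\|_1\|\nabla g\|_\infty\le C2^j\|g\|^2 .
\]
Say that $\phi,\tilde\phi\in\Phi_{1/2}$ are \emph{close} if $|\phi^{-1}-\tilde\phi^{-1}|\le c_12^{-j}$ on $O$. In that case $|\tilde\phi\circ\phi^{-1}-\mathrm{id}|\le2c_12^{-j}$ on $O$. For a small enough constant $c_1$,
\begin{equation}\label{match}
\langle T_\phi g,\,g\circ\tilde\phi\rangle=\langle g,\,g\circ\tilde\phi\circ\phi^{-1}\rangle\ge\|g\|^2/2,\qquad\|g\circ\tilde\phi\|\le C\|g\| .
\end{equation}
Suppose that each distortion under consideration is close to one of $\tilde\phi_1,\dots,\tilde\phi_n$. By (\ref{match}) and a union bound, a level-$\alpha$ test based on $\max_i\langle Y,g\circ\tilde\phi_i\rangle$ detects all the corresponding $T_\phi g$ at noise level $c\|g\|/\sqrt{\log(2n)}$.

For the first part of Proposition~\ref{sharp}, let $\delta\le c_1$. Take $Q=\T$, and the largest $j$ such that $\delta\le c_12^{-j}$. Then $N_B\asymp\delta^{-d}$, and every $\phi\in\Phi_\delta$ is close to the identity, so $n=1$.

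For the second part, take $Q$ with side of order $N^{-1/\gamma}$, so that $N_B\asymp N^{d(1-1/\gamma)}$. If $\phi\in\Phi^\gamma$, then $\nabla\phi^{-1}$ is $(\gamma-1)$-H\"older with constant at most $C$. We can thus split $O$ into at most $C$ cubes, on each of which $\phi^{-1}$ is within $c_1/(4N)$ of an affine map with bounded coefficients. Rounding these coefficients partitions $\Phi^\gamma$ into at most $N^C$ sets of mutually close maps. Hence $\log(2n)\le C\log N$.

For Proposition~\ref{nodirect}, take $Q=\T$, so that $\|g\|\asymp\eps2^{jd/4}$. Fix a wavelet $\psi$ of level $j$, and an orthogonal map $\mathcal U$ of $L^2(\T)$ with $\mathcal U\psi=g/\|g\|$. Put $A=\mathcal UI_t$ and $f=2^{jt}\|g\|\psi$. Then $Af=g$ is not detected by $\Delta$.

The estimate (\ref{match}) also holds for $\psi$, with $O$ a cube of side $C2^{-j}$. On this cube, the $2$-Lipschitz map $\phi^{-1}$ is determined within $c_12^{-j}$ by its rounded values at $C$ points. So each $\phi\in\Phi_{1/2}$ is close to one of $n\le2^{Cj}$ maps $\tilde\phi_i$, and then
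\[
\langle T_\phi f,\psi\circ\tilde\phi_i\rangle\ge2^{jt}\|g\|/2 .
\]
This quantity is the mean of $\langle Y,\mathcal UI_t^{-1}(\psi\circ\tilde\phi_i)\rangle$. The filter has norm at most $C\|\psi\circ\tilde\phi_i\|_{H^t}\le C2^{jt}$, by interpolation between $L^2$ and $H^1$. The maximum of these $n$ statistics therefore gives a level-$\alpha$ test that detects all the $AT_\phi f$ at noise level $c\|g\|/\sqrt j$. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.
\item Anderson, W., Brady, P., Creighton, J. and Flanagan, \'E. (2001). Excess power statistic for detection of burst sources of gravitational radiation. \emph{Phys. Rev. D} 63, 042003.
\item Arias-Castro, E., Cand\`es, E. and Durand, A. (2011). Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39, 278--304.
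\item Arias-Castro, E., Cand\`es, E., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.
\item Autin, F., Clausel, M., Freyermuth, J.-M. and Marteau, C. (2018). Maxiset point of view for signal detection in inverse problems. arXiv:1803.05875.
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.
\item Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. \emph{Ann. Statist.} 31, 225--251.
\item Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. \emph{Ann. Probab.} 26, 1198--1211.
\item Donoho, D. (1995). Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 101--126.
\item Ermakov, M. (2017). On maxisets of nonparametric tests. arXiv:1708.04985.
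\item H\"aggstr\"om, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. \emph{Ann. Probab.} 26, 1212--1231.
\item Ingster, Yu., Sapatinas, T. and Suslina, I. (2012). Minimax signal detection in ill-posed inverse problems. \emph{Ann. Statist.} 40, 1524--1549.
\item Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.
\item Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? \emph{Bernoulli} 8, 219--253.
\item Kock, A. and Preinerstorfer, D. (2021). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. arXiv:2103.11201.
\item Kozono, H. and Yamazaki, M. (1994). Semilinear heat equations and the Navier--Stokes equation with distributions in new function spaces as initial data. \emph{Comm. Partial Differential Equations} 19, 959--1014.
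\item Laurent, B., Loubes, J.-M. and Marteau, C. (2011). Testing inverse problems: a direct or an indirect problem? \emph{J. Statist. Plann. Inference} 141, 1849--1861.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\item Mallat, S. (2012). Group invariant scattering. \emph{Comm. Pure Appl. Math.} 65, 1331--1398.
\item Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
\item Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley.
\item Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498.
\end{list}}

\end{document}
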